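# The price of validating one penalty parameter: sharp bounds for arbitrary penalties with an application to bridge regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much test data is needed to tune a penalized regression by validation. Xu, Hong and Fisher (2016) treat all penalties $\sum_j|b_j|^\gamma$ alike, and require the number of regressors $p$ to be small relative to both the training size $n$ and the test size $m$. For Gaussian data with $n\ge\max\{2p,m\}$, we show that the worst-case squared error converges at the exact rate $p/n+D_\gamma/m$. Here $D_\gamma=1$ for $\gamma\ge1$, $D_\gamma=\min\{p,\log(epn/m)\}$ for $0<\gamma<1$, and $D_0=\log(ep)$. Their condition on the test set is therefore far from necessary for lasso and ridge, but necessary for $0<\gamma<1$ when $\log n\gtrsim p$. The upper bounds rest on a dimension-free estimate for the size of the regularization path of an arbitrary penalty. It also yields an oracle inequality with remainder $\log n/m$, for every penalty and every $p$, among fits whose training error is not exponentially small. We show that this remainder is optimal and that the restriction on the training error cannot be dropped.

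## 1 Introduction

A penalized regression produces a path of estimates, one for each value of the penalty parameter $\lambda$. Validation selects the point of the path with the smallest error on a test set. Because only one number is being chosen, it is tempting to think that the test set cannot be overfitted. However, a path may jump and turn many times. The cost of validation depends on how many substantially different estimates it contains.

Xu, Hong and Fisher (2016), henceforth XHF, call this procedure generalization error minimization. Their Theorem 3 bounds the distance between the validated estimator and ordinary least squares (OLS) for a whole class of penalties at once. Their Corollary 2 deduces consistency when $p/\min\{n,m\}\to0$. They close by suggesting that particular penalties may admit finer bounds.

Three questions follow. What is the best bound valid for every penalty? Which of the usual penalties attain it? What remains true when $n<p$? We answer all three for Gaussian data.

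### 1.1 Approaches to the analysis of validation

Validating $N$ fixed candidates costs order $\log N/m$ (Györfi et al., 2002; see Chatterjee and Jafarov, 2015, for grids in the lasso). A grid only competes with its own points, which can miss the best $\lambda$ when the path jumps. Lecué and Mitchell (2012) treat continuous families under complexity conditions.

The closest statistical result is that of Feng and Simon (2020). They obtain an oracle inequality with a logarithmic remainder when the fit is Lipschitz in $\lambda$ on a bounded interval, allowing general designs and several parameters. Their assumption excludes $\gamma<1$, where the path is discontinuous (Yukawa and Amari, 2013). Bounds for tuning across tasks allow discontinuities, but use algebraic structure and grow polynomially with $p$ (Le, Nguyen and Nguyen, 2026; Nguyen and Nguyen, 2026).

A second literature counts the pieces of a path. The lasso path can have exponentially many segments (Mairal and Yu, 2012), but has polynomially many in $n$ and $p$ after a random perturbation of a design with $n\ge p$ (Li and Singer, 2018). Beier, Röglin and Vöcking (2007) bound the expected number of Pareto optima of an integer program with one arbitrary objective and one random linear objective, polynomially in the dimension. We borrow their idea that randomness in one of two objectives suffices. Our setting requires a continuous parameter space, a quadratic objective and a bound free of the dimension.

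### 1.2 Major results and contribution

The **first contribution** is a bound on the size of the path for an arbitrary penalty, in any dimension. While the training error halves, the path visits on average $O(n)$ well-separated estimates of bounded population error (Theorem 1).

The **second contribution** is the exact worst-case rate of validated bridge regression for every $\gamma\ge0$ (Theorems 2 and 3). Each exponent $0<\gamma<1$ is as hard to tune as the worst penalty of all, even on standardized, well-conditioned designs. This gives necessary and sufficient conditions on the test size and on the ratio of the two sample sizes.

The **third contribution** is an oracle inequality for all $p$ that needs no convexity, no continuity of the path and no bound on $\lambda$, together with a matching lower bound (Theorems 4 and 5).

Section 2 sets out the model and bounds the size of the path. Section 3 gives the upper and lower bounds for validation, and Section 4 concludes. All proofs are in Appendix A.

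## 2 The regularization path and the upper bound for its size

### 2.1 Training error, generalization error and the path

**Assumptions**

**A1.** The observations are i.i.d. with $y=\mathbf x^T\beta+u$. The variables $\mathbf x\sim N(0,\Sigma)$ and $u\sim N(0,\sigma^2)$ are independent, $\Sigma$ is positive definite and $\sigma>0$. The training set $(Y_t,X_t)$ has size $n$ and the test set $(Y_s,X_s)$ has size $m$, with $2\le m\le n$.

**A2.** The penalty $P:\mathbb R^p\to[0,\infty]$ is nonrandom, lower semicontinuous and finite somewhere.

The bridge penalty is $P(b)=\sum_j|b_j|^\gamma$, with $|0|^0=0$. A2 also covers SCAD, MCP, rank penalties and code lengths, with $\lambda$ entering as a multiplier.

**Definition 1 (errors, path and validated estimator).**

1. Following XHF, the empirical training and generalization errors are $\mathrm{eTE}(b)=\|Y_t-X_tb\|^2/n$ and $\mathrm{eGE}(b)=\|Y_s-X_sb\|^2/m$.
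2. Let $\|b\|_*=(b^T\Sigma b)^{1/2}/\sigma$. The **population error** of $b$ is $\sigma^2(1+\|b-\beta\|_*^2)$.
3. For $\lambda>0$, $b_\lambda$ is the global minimizer of $\mathrm{eTE}+\lambda P$, when one exists. Ties are broken by least Euclidean norm and then lexicographically. If $n\ge p$, put $b_0=b_{OLS}$.
4. The **path** $\mathcal B$ is the closure of $\{b_\lambda\}$. The **validated estimator** $b^*$ is any measurable minimizer of $\mathrm{eGE}$ over $\mathcal B$.
5. The **packing number** $\mathcal N(U,\epsilon)$ is the largest number of points of $U$ at mutual distances greater than $\epsilon$.

Two properties of the points $b_\lambda$, $\lambda>0$, drive the analysis. First, each is **efficient**: no vector with an equal or smaller penalty has a smaller training error. Second, distinct points have distinct penalties. Indeed, equal penalties force equal training errors, so each point also solves the other's problem, and the tie rule makes them equal.

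Throughout, $c$ and $C$ denote positive constants, absolute unless stated otherwise.

### 2.2 The upper bound for the size of the path

**Theorem 1 (size of an arbitrary path).** *Assume A1–A2. Let $0<\epsilon\le1\le R$ and $0<t\le R^2$. Let $U$ be the set of $b_\lambda$, $\lambda>0$, with population error at most $R^2\sigma^2$ and $t\sigma^2\le\mathrm{eTE}(b_\lambda)\le2t\sigma^2$. Then, in the norm $\|\cdot\|_*$,*
$$\mathbb E\,\mathcal N(U,\epsilon)\le CnR^6/\epsilon^3 .$$

Three features deserve comment.

1. *Uniformity.* The bound does not involve $p$, $P$ or the range of $\lambda$.
2. *Sharpness.* The factor $n$ is attained by the penalty constructed for Theorem 5.
3. *Mechanism.* Two distant estimates respond differently to a small perturbation of the data. If the path visited many of them at nearly equal training errors, this near-tie would be destroyed by the perturbation. Since the perturbed data can be given the same law as the original data, such near-ties must be rare.

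## 3 Finite-sample and asymptotic limits for validated penalized regression

### 3.1 Validation with $n\ge2p$

Define
$$D_\gamma=\begin{cases}1,&\gamma\ge1,\\ \min\{p,\ \log(epn/m)\},&0<\gamma<1,\\ \log(ep),&\gamma=0.\end{cases}$$

**Theorem 2 (upper bound).** *Assume A1–A2 and $n\ge2p$. For an arbitrary penalty let $D=\min\{p,\log(epn/m)\}$. One may instead take $D=1$ if $P$ is convex, and $D=\log(ep)$ for the bridge penalty with $\gamma=0$.*

*For each $\eta\in(0,1)$ there is $C_\eta$ such that the following holds when $m\ge C_\eta D$. With probability at least $1-\eta$, every $b\in\mathcal B$ with $\mathrm{eGE}(b)\le\mathrm{eGE}(b_{OLS})$, and in particular $b^*$, satisfies*
$$\|b-\beta\|_*^2+\|b-b_{OLS}\|_*^2\le C_\eta\Big(\frac pn+\frac Dm\Big).$$

By comparison, the bound of XHF on the squared distance contains terms of order at least $\sigma^2\sqrt{p/n}$ and $\sigma\|b_{OLS}\|_1/\sqrt m$. The substance of Theorem 2 is the case of an arbitrary penalty. The case $\gamma=0$ is the usual finite-family bound. The convex case adapts the known principle that ordered families are free to tune (Kneip, 1994; Bellec and Yang, 2020).

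**Theorem 3 (lower bound for every bridge penalty).** *For each $\gamma\ge0$ there is $c_\gamma>0$ with the following property. Let $p\ge12$, $n\ge2p$ and $2\le m\le n$. There is a model satisfying A1, in which $\Sigma$ has unit diagonal and eigenvalues in $[1/2,2]$, such that with probability at least $c_\gamma$,*
$$\|b^*-\beta\|_*^2\ge c_\gamma\Big(\frac pn+\min\Big\{1,\frac{D_\gamma}{m}\Big\}\Big).$$

The designs are well conditioned, so the bound also holds in the Euclidean norm. When the second term exceeds a large multiple of the first, the triangle inequality transfers it to $\|b^*-b_{OLS}\|_*^2$.

For $0<\gamma<1$, the proof makes the path pass near every vertex of a cube. Encoding binary choices through a concave penalty is familiar from hardness proofs (Chen et al., 2014). Here all the vertices must also lie at comparable distances from $\beta$, and remain on the path despite sampling noise.

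The next two corollaries concern fixed $\gamma$ and sequences with $p\ge12$, $n\ge\max\{2p,m\}$ and $m\to\infty$. Uniformity is over all models satisfying A1.

**Corollary 1 (consistency).** *$\|b^*-\beta\|_*\to0$ in probability, uniformly, if and only if $p/n\to0$ and the following holds:*

- *for $\gamma\ge1$, no further condition;*
- *for $0<\gamma<1$, $\min\{p,\log n\}/m\to0$;*
- *for $\gamma=0$, $(\log p)/m\to0$.*

Thus the condition $p/m\to0$ of XHF cannot be weakened when $0<\gamma<1$ and $\log n\gtrsim p$. Additional training data can even do harm. With $p=m$ and $\gamma=1/2$, validation is uniformly consistent for $n=m^2$ but not for $n=\lceil e^m\rceil$. Lasso and best subset selection are uniformly consistent in both cases.

**Corollary 2 (the smallest adequate test set).** *Suppose $p/n\to0$. The OLS rate $\|b^*-\beta\|_*^2=O_P(p/n)$ holds uniformly if and only if $m/n\gtrsim1/p$ when $\gamma\ge1$, and if and only if $m/n\gtrsim(\log p)/p$ when $0\le\gamma<1$.*

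### 3.2 Validation with arbitrary $p$

When $n<p$, OLS is unavailable, and we compare with the best point of the path. For $\kappa\in(0,1]$, let $\mathcal B_\kappa$ be the closure of $\{b_\lambda:\mathrm{eTE}(b_\lambda)\ge\kappa\sigma^2\}$.

**Theorem 4 (oracle inequality for every penalty).** *Assume A1–A2. Let $0<\eta\le1/2$, $D=\log(n/\eta)+\log\log(e/\kappa)$ and $m\ge CD$. With probability at least $1-\eta$, all $b,b'\in\mathcal B_\kappa$ with $\mathrm{eGE}(b)\le\mathrm{eGE}(b')$ and $\|b'-\beta\|_*\le n$ satisfy*
$$\|b-\beta\|_*\le\Big(1+C\sqrt{D/m}\Big)\|b'-\beta\|_*+C\sqrt{D/m}.$$

The floor $\kappa=e^{-n}$ already gives $D\asymp\log n$ for fixed $\eta$. Since the inequality holds for all pairs, it also applies to validation over any data-dependent subset of $\mathcal B_\kappa$.

**Theorem 5 (both logarithms are necessary).** *Let $n\ge C$, $2\le m\le n$ and $0<\kappa\le1/100$. There are $p$ and a penalty satisfying A2 such that, for $\Sigma=I$, $\beta=0$ and $\sigma=1$, the following holds with probability at least $c$. The true $\beta$ belongs to $\mathcal B_\kappa$, but every minimizer $b$ of $\mathrm{eGE}$ over $\mathcal B_\kappa$, or over $\mathcal B$, satisfies*
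$$\|b-\beta\|_*^2\ge c\min\Big\{1,\frac{\log n+\log\log(1/\kappa)}{m}\Big\}.$$

Taking $\kappa$ small shows that, without a floor, no sample sizes make validation reliable for all penalties and all $p$.

## 4 Conclusion

A single bound for all penalties, as proposed by XHF, exists. Its optimal cost is logarithmic in the training size, and for $n\ge2p$ the worst case is attained by every bridge exponent strictly between zero and one.

Our upper bounds use Gaussian regressors, which XHF do not assume. The results concern global minimizers, one penalty parameter and a single split, with standardization at the population level. We do not treat $K$-fold cross-validation or refitting.

## References

Beier, R., Röglin, H., Vöcking, B., 2007. The smoothed number of Pareto optimal solutions in bicriteria integer optimization. *IPCO*.

Bellec, P., Yang, D., 2020. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *ICML*.

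Chatterjee, S., Jafarov, J., 2015. Prediction error of cross-validated Lasso. arXiv:1502.06291.

Chen, X., Ge, D., Wang, Z., Ye, Y., 2014. Complexity of unconstrained $L_2$–$L_p$ minimization. *Mathematical Programming*.

Davidson, K., Szarek, S., 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

Feng, J., Simon, N., 2020. An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. *Statistica Sinica*.

Györfi, L., Kohler, M., Krzyżak, A., Walk, H., 2002. *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Kneip, A., 1994. Ordered linear smoothers. *Annals of Statistics*.

Le, T.Q., Nguyen, A.T., Nguyen, V.A., 2026. Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406.

Lecué, G., Mitchell, C., 2012. Oracle inequalities for cross-validation type procedures. *Electronic Journal of Statistics*.

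Li, Y., Singer, Y., 2018. The well tempered Lasso. arXiv:1806.03190.

Liaw, C., Mehrabian, A., Plan, Y., Vershynin, R., 2017. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*.

Mairal, J., Yu, B., 2012. Complexity analysis of the Lasso regularization path. *ICML*.

Nguyen, A.T., Nguyen, V.A., 2026. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343.

Resnick, S., 1987. *Extreme Values, Regular Variation, and Point Processes*. Springer.

Vershynin, R., 2018. *High-Dimensional Probability*. Cambridge University Press.

Xu, N., Hong, J., Fisher, T.C.G., 2016. Generalization error minimization: a new approach to model evaluation and selection with an application to penalized regression. arXiv:1610.05448.

Yukawa, M., Amari, S., 2013. $\ell_p$-regularized least squares $(0<p<1)$ and critical path. arXiv:1304.6591.

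## Appendix A: Proofs

We use the coordinates $h=\Sigma^{1/2}(b-\beta)/\sigma$, so that $\|h\|=\|b-\beta\|_*$. Then
$$\mathrm{eTE}=\sigma^2\|\xi-Zh\|^2/n,\qquad \mathrm{eGE}=\sigma^2\|\tilde\xi-\tilde Zh\|^2/m,$$
where $\xi,Z,\tilde\xi,\tilde Z$ have independent $N(0,1)$ entries. Validation minimizes
$$\Delta(h)=\big(\|\tilde Zh\|^2-2\langle\tilde\xi,\tilde Zh\rangle\big)/m .$$
The vector $g=\tilde Z^T\tilde\xi/\|\tilde\xi\|$ is standard Gaussian and independent of $\tilde\xi$.

Write $T(r)=\{h\in T:\|h\|\le r\}$ and $w(U)=\mathbb E\sup_{h\in U}|\langle g,h\rangle|$. By A2, the events below are built from analytic sets, so they are measurable in the completed probability space.

We use three standard facts. In the first two, $U$ is a fixed set of vectors of norm at most $\rho$.

**(F1)** (Dudley and Sudakov; see Vershynin, 2018.) $w(U)\le C\int_0^\rho\sqrt{\log(2\mathcal N(U,\epsilon))}\,d\epsilon$, and $\mathbb E\sup_U\langle g,h\rangle\ge c\epsilon\sqrt{\log\mathcal N(U,\epsilon)}$.

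**(F2)** (Gaussian concentration; Liaw et al., 2017.) For $x\ge1$, with probability at least $1-Ce^{-x}$, both $\sup_U|\langle g,h\rangle|$ and $\sup_U\big|\|\tilde Zh\|-\sqrt m\|h\|\big|$ are at most $C(w(U)+\rho\sqrt x)$.

**(F3)** (Davidson and Szarek, 2001.) If $n\ge2p$, the singular values of $Z/\sqrt n$ lie in $[1/5,2]$ with probability at least $1-2e^{-cn}$.

### A.1 The size of the path

Let $V$ be a set with a real-valued penalty $P$. Given real values $(f_v)_{v\in V}$, call $v$ *efficient* if $f_v\le f_{v'}$ whenever $P(v')\le P(v)$. A *chain* of length $k$ is a list of $k$ pairs $(v_i,v_i')$ with
$$P(v_1)<P(v_1')\le P(v_2)<P(v_2')\le\cdots .$$

**Lemma A1.** *Let $I=[-\tau,\tau]$, and let $\psi_v$, $v\in V$, be $C^1$ functions on $I$ with uniformly bounded derivatives. Suppose $V=V^+\cup V^-$, where $\pm\psi_v'\ge\delta>0$ for $v\in V^\pm$.*

*Consider chains whose members are efficient for $(\psi_v(s))$ with values in $[a,b]$, and in which every pair meets both $V^+$ and $V^-$. Let $N(s)$ be the supremum of their lengths. Then $N$ is dominated by a measurable function whose integral over $I$ is at most $2(b-a)/\delta+2\tau$.*

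*Proof.* Extend each $\psi_v$ to $\mathbb R$ along its tangent lines at $\pm\tau$. Let $t$ range over the penalties of points that are efficient at some $s\in I$ with value in $[a,b]$. Define
$$F_t^\pm(s)=\min\Big\{b+\delta\tau\pm\delta s,\ \inf_{v\in V^\pm,\,P(v)\le t}\psi_v(s)\Big\}.$$
These functions are finite, Lipschitz in $s$ and nonincreasing in $t$. The function $F_t^+$ increases and $F_t^-$ decreases, each at rate at least $\delta$. Their graphs therefore meet at a single point $(s_t,\ell_t)$, and
$$\ell_t=\max_s\min\{F_t^+(s),F_t^-(s)\}\in[a,b+\delta\tau].$$

Let $t<t'$. If $s_{t'}\ge s_t$, then $\ell_{t'}\le F_t^-(s_{t'})\le\ell_t-\delta(s_{t'}-s_t)$. Using $F_t^+$ in the other case, we get
$$\delta|s_t-s_{t'}|\le\ell_t-\ell_{t'}.$$
Hence $s_t=\varphi(\ell_t)$ for some $(1/\delta)$-Lipschitz function $\varphi$ on $[a,b+\delta\tau]$.

Suppose $v\in V^+$ is efficient at $s\in I$ with value in $[a,b]$, and let $t=P(v)$. Then $F_t^+(s)=\psi_v(s)\le F_t^-(s)$, so $s\le s_t$. For $v\in V^-$ we similarly get $s\ge s_t$. A pair with penalties $t<t'$ thus yields a solution of $\varphi=s$ in $[\ell_{t'},\ell_t]$.

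The monotone map $t\mapsto\ell_t$ repeats only countably many values. So, outside a countable set of $s$, the intervals arising from a chain are nondegenerate and have disjoint interiors. This gives $N(s)\le2\,\#\varphi^{-1}(s)$. By Banach's indicatrix formula, $\int\#\varphi^{-1}(s)\,ds$ equals the total variation of $\varphi$, which is at most $(b-a+\delta\tau)/\delta$. ∎

The next lemma combines this with the Gaussian rotation of Maurey and Pisier.

**Lemma A2.** *Let $G,W$ be independent standard Gaussian vectors, let $f_v$ be smooth functions, and put $\phi_v(s)=f_v(G\cos s+W\sin s)$. Fix a compact interval $J$ and $\Gamma,H,\alpha>0$. Call $v$ admissible if it is efficient for $(f_v(G))$ and*
$$f_v(G)\in J,\qquad\|\nabla f_v(G)\|\le\Gamma,\qquad\mathbb E_W\sup_{s\in\mathbb R}|\phi_v''(s)|\le H .$$
*Let $N(G)$ be the supremum of the lengths of chains of admissible points in which the two gradients of each pair differ by at least $\alpha$. Then*
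$$\mathbb EN\le C\,\frac\Gamma\alpha\Big(\frac{H|J|}{\alpha^2}+\frac\Gamma\alpha\Big).$$

*Proof.* We may assume $\alpha\le2\Gamma$. Let $N'(G,W)$ be the supremum of the lengths of chains with these properties:

- every member is efficient at $G$, with $f_v(G)\in J$, $|\phi_v'(0)|\le5\Gamma$ and $\sup|\phi_v''|\le20H$;
- every pair has $|\phi_v'(0)-\phi_{v'}'(0)|\ge\alpha/2$.

Fix $G$ and a chain counted by $N(G)$. Since $\phi_v'(0)=\langle\nabla f_v(G),W\rangle$, each pair fails the new conditions with probability at most $2/25+2/20+0.39<0.6$. The surviving pairs form a chain, so $\mathbb EN\le2.5\,\mathbb EN'$.

Put $\delta=\alpha/14$ and $\tau=\delta/(20H)$. The pair
$$(G_s,W_s)=(G\cos s+W\sin s,\ -G\sin s+W\cos s)$$
has the law of $(G,W)$, and using it in place of $(G,W)$ shifts every $\phi_v$ by $s$.

Fix $(G,W)$ and let $|s|\le\tau$. In a pair counted by $N'(G_s,W_s)$, the slopes $\phi_v'(0)$ and $\phi_{v'}'(0)$ differ by at least $5\delta$ and have modulus at most $6\Gamma$. So for some $z\in\delta\mathbb Z$ with $|z|\le6\Gamma$, the pair meets both of the sets
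$$V_z^\pm=\{v:\ \sup|\phi_v''|\le20H,\ |\phi_v'(0)|\le6\Gamma,\ \pm(\phi_v'(0)-z)\ge2\delta\}.$$

Apply Lemma A1 on $V_z^+\cup V_z^-$ to $\psi_v(s)=\phi_v(s)-zs$, with $J$ enlarged by $6\Gamma\tau$ at each end. Neither the restriction nor the subtraction destroys efficiency. Summing over $z$,
$$\int_{-\tau}^{\tau}N'(G_s,W_s)\,ds\le\frac{13\Gamma}{\delta}\Big(\frac{2(|J|+12\Gamma\tau)}{\delta}+2\tau\Big).$$
The left side has expectation $2\tau\,\mathbb EN'$. Dividing by $2\tau$ proves the lemma. ∎

*Proof.* **Theorem 1.** Let $G=(\xi,Z)$, $v=(1,-h)$ and $f_v(G)=\|Gv\|^2=n\,\mathrm{eTE}/\sigma^2$. Then
$$\nabla f_v=2(Gv)v^T,\qquad|\phi_v''|\le2(\|Gv\|^2+\|Wv\|^2).$$
Points of $U$ have $\|v\|\le R$. They are admissible with $J=[nt,2nt]$, $\Gamma=2R\sqrt{2nt}$ and $H=6nR^2$.

Take two of them with $\|h-h'\|>\epsilon$. The $2\times2$ minors of $(v,v')$ that involve the first coordinate are the entries of $h-h'$. Hence $\mathrm{dist}(v,\mathbb Rv')=\|v\wedge v'\|/\|v'\|\ge\epsilon/R$. Applying the matrix $\nabla f_v-\nabla f_{v'}$ to a unit vector orthogonal to $v'$ in the span of $v,v'$ shows that its Frobenius norm is at least $\alpha=2\epsilon\sqrt{nt}/R$.

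Any $k+1$ separated points of $U$, sorted by penalty, form a chain of length $k$. Lemma A2 gives
$$\mathbb E\,\mathcal N(U,\epsilon)\le1+C\frac{R^2}{\epsilon}\Big(\frac{nR^4}{\epsilon^2}+\frac{R^2}{\epsilon}\Big).\qquad∎$$

### A.2 Two lemmas on validation

In both lemmas $T\subset\mathbb R^p$ is fixed. They will be applied conditionally on the training set.

**Lemma A3.** *Let $D\ge1$, $m\ge CD$ and $r_0\ge\sqrt{D/m}$. Suppose that*
$$\mathcal N(T(r),\epsilon)\le e^D(r/\epsilon)^{12}\qquad\text{whenever }0<\epsilon\le r_0\le r.\tag{A.1}$$
*Then, with probability at least $1-Ce^{-D}$:*

*(a) for every nonzero $h\in T$,*
$$\Big|\frac{\|\tilde Zh\|}{\sqrt m}-\|h\|\Big|+\frac{|\langle\tilde\xi,\tilde Zh\rangle|}{m}\le C\|h\|\sqrt{\frac{D+|\log(\|h\|/r_0)|}{m}};$$

*(b) if $h,h'\in T$, $\Delta(h)\le\Delta(h')$ and $\|h'\|\le r_0$, then $\|h\|\le Cr_0$.*

*Proof.* Let $T_j=T(2^jr_0)$ for $j\in\mathbb Z$. By (A.1), $\mathcal N(T_j,\theta2^jr_0)\le e^D(2^{|j|}/\theta)^{12}$ for $0<\theta\le1$. So (F1) gives $w(T_j)\le C2^jr_0\sqrt{D+|j|}$. Apply (F2) with $x=D+|j|$ and sum the failure probabilities over $j$. Since $\|\tilde\xi\|\le2\sqrt m$ with probability at least $1-e^{-m/2}$, part (a) follows.

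The bound in (a) increases with $\|h\|$. In (b) we therefore have $\|\tilde Zh'\|\le C\sqrt m\,r_0$ and $\Delta(h')\le Cr_0^2$. Let $x=\|h\|/r_0$. If $1\le x\le2^{cm}$ with $c$ small, part (a) gives
$$\Delta(h)\ge r_0^2\big(x^2/2-Cx\sqrt{1+\log x}\big),$$
which forces $x\le C$.

It remains to exclude the shells $T_j\setminus T_{j-1}$ with $j\ge cm$. Choose an $r_0$-net inside each, of size at most $e^D2^{12j}$. Since $\Pr(\chi_m^2\le my)\le(ey)^{m/2}$, a net point $\bar h$ satisfies $\|\tilde Z\bar h\|\le\sqrt m\,2^{j/2}r_0$ with probability at most $(4e2^{-j})^{m/2}$. Summed over all net points and all $j\ge cm$, this is at most $e^{-D}$.

The differences between shell points and their net points have norm at most $r_0$. By (F1), they form a set of width at most $Cr_0\sqrt{D+j}$. So (F2) gives $\|\tilde Z(h-\bar h)\|\le Cr_0\sqrt{m+j}$ for all these $j$, outside probability $Ce^{-D}$. Every $h$ in such a shell then satisfies
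$$\|\tilde\xi-\tilde Zh\|\ge\sqrt m\,(2^{j/2-1}r_0-2)>\sqrt m\,(2+Cr_0)\ge\|\tilde\xi-\tilde Zh'\|,$$
because $r_0\ge m^{-1/2}$ and $m$ is large. Hence $\Delta(h)>\Delta(h')$. ∎

**Lemma A4.** *For each $A\ge1$ there are $c_A\in(0,1)$ and $0<\theta\le1/(64A)$ with the following property. Let $\log2\le d\le m$ and $r=c_A\sqrt{d/m}$. Suppose that*

*(i) $T(r)$ contains at least $e^d$ points at mutual distances at least $r/A$, and*

*(ii) $w(T(\theta r))\le A\theta r\sqrt d$.*

*Then, with probability at least $c_A$, some $h\in T$ has $\Delta(h)<\inf_{T(\theta r)}\Delta$.*

*Proof.* Among $\lceil e^d\rceil$ points as in (i), let $h^\dagger$ maximize $\langle g,h\rangle$, with maximum $Y$. By (F1) and (F2), $\mathbb EY\ge cr\sqrt d/A$ and $\mathbb EY^2\le Cr^2d$. The Paley–Zygmund and Markov inequalities give $q=q(A)\in(0,1)$ such that
$$\Pr\big(qr\sqrt d\le Y\le r\sqrt d/q\big)\ge q .$$

Splitting $\tilde Zh^\dagger$ into its components along and orthogonal to $\tilde\xi$ gives
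$$m\Delta(h^\dagger)=Y^2-2\|\tilde\xi\|Y+\|h^\dagger\|^2\Xi,$$
where $\Xi\sim\chi^2_{m-1}$ and $g,\|\tilde\xi\|,\Xi\,$ are independent. With probability at least $1/4$, both $\|\tilde\xi\|\ge\sqrt m/2$ and $\Xi\le2m$. Take $c_A=q/8$. On the two events, $Y\le\|\tilde\xi\|$, and so
$$m\Delta(h^\dagger)\le-\tfrac12qr\sqrt{dm}+2mr^2=-\tfrac14qr\sqrt{dm}.$$
This has probability at least $q/4$.

On $T(\theta r)$ we have $-m\Delta(h)\le2\|\tilde\xi\|\,|\langle g,h\rangle|$. By (ii), the supremum of the right side has mean at most $2A\theta r\sqrt{dm}$. With $\theta=q^2/(64A)$, it reaches $\tfrac14qr\sqrt{dm}$ with probability at most $q/8$. ∎

### A.3 The case $n\ge2p$

In this subsection, $T$ is the path in the coordinates $h$.

*Proof.* **Theorem 2.** Let $G=(Z^TZ)^{-1/2}Z^T\xi$, which is standard Gaussian given $Z$. Let $\mathcal E$ be the event that (F3) holds and $\|G\|^2\le8p/\eta$. It has probability at least $1-\eta/4$. For a large $K=K(\eta)$, set
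$$r_0^2=\frac{200p}{\eta n}+\frac{KD}{m}.$$
On $\mathcal E$ we have $\|h_{OLS}\|\le r_0$. By Lemma A3(b), it suffices to verify (A.1) with $KD$ in place of $D$.

*The case $\gamma=0$.* The path has at most $p+2$ points.

*Convex penalty.* In the norm $\|Z\cdot\|$, the point $h_\lambda$ is the projection of $h_{OLS}$ onto the convex set $\{P\le P(b_\lambda)\}$. For a path point $h'$ with smaller penalty, it follows that
$$\|Z(h'-h_\lambda)\|^2\le\|Z(h'-h_{OLS})\|^2-\|Z(h_\lambda-h_{OLS})\|^2 .$$
Summing along a separated set sorted by penalty, and using (F3),
$$\mathcal N(T(r),\epsilon)\le2+400(r/\epsilon)^2\qquad\text{for }r\ge\|h_{OLS}\|.\tag{A.2}$$

*Arbitrary penalty, $D=\log(epn/m)$.* Condition on $Z$ and put $\vartheta=(Z^TZ)^{1/2}h$. Apply Lemma A2 to
$$f_h(G)=\|\vartheta\|^2-2\langle G,\vartheta\rangle=\|\xi-Zh\|^2-\|\xi\|^2 .$$
Here $\nabla f_h=-2\vartheta$ and $|\phi_h''|\le2|\langle G,\vartheta\rangle|+2|\langle W,\vartheta\rangle|$.

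Let $\epsilon\le r_0\le r$ and $\rho=2r\sqrt n$. On $\mathcal E$ we have $\rho\ge\max\{1,\|G\|\}$. The points $h_\lambda\in T(r)$, $\lambda>0$, are then admissible with $J=[-3\rho^2,3\rho^2]$, $\Gamma=2\rho$ and $H=4\rho^2$. Taking $\alpha=2\epsilon\sqrt n/5$ gives
$$\mathbb E\big[\mathcal N(T(r),\epsilon)\mathbf 1_{\mathcal E}\big]\le Cnr^2(r/\epsilon)^3\le Cnr_0^2(r/\epsilon)^5 .$$

Apply Markov's inequality at $r=2^jr_0$ and $\epsilon=2^{-k}r_0$, for $j,k\ge0$, with failure probabilities $\eta2^{-j-k}/16$. On $\mathcal E$, outside probability $\eta/4$, we get $\mathcal N(T(r),\epsilon)\le C\eta^{-1}nr_0^2(r/\epsilon)^6$ for all $\epsilon\le r_0\le r$. Since $nr_0^2\le200K\eta^{-1}e^{2D}$, this gives (A.1) for large $K$.

*Arbitrary penalty, $D=p$.* This case is direct. Let $\tilde\Pi$ project onto the column space of $\tilde Z$. The inequality $\Delta(h)\le\Delta(h_{OLS})$ implies $\|\tilde Zh\|\le2\|\tilde\Pi\tilde\xi\|+\|\tilde Zh_{OLS}\|$. Now use (F3) for $\tilde Z$, together with $\mathbb E\|\tilde\Pi\tilde\xi\|^2=p$. ∎

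*Proof.* **Theorem 3.** Take $\sigma=1$. In this proof, constants may depend on $\gamma$.

**Step 1: reduction.** Let $\Sigma=I$ and give $\beta$ the prior $N(0,I)$. Given all $n+m\le2n$ observations, the posterior is Gaussian. With probability at least $1/2$, its covariance is at least $cI/n$. By Anderson's inequality, for any estimator there is a $\beta$ at which its squared error is at least $cp/n$ with probability at least $c$.

It therefore suffices to prove the bound $c\min\{1,D_\gamma/m\}$ when
$$p/n\le c_0\min\{1,D_\gamma/m\},\tag{A.3}$$
where the small constant $c_0$ is chosen last. Since $D_\gamma\le p$, (A.3) gives $n/m\ge1/c_0$. It also gives $p\le(n/m)\log(epn/m)$, and hence
$$D_\gamma\le\log(epn/m)\le C\log(n/m).\tag{A.4}$$

**Step 2: the case $\gamma\ge1$.** Use Lemma A4 with a large constant $A$, $d=\log2$, $\Sigma=I$ and $\beta=re_1$. The set $T$ contains $h_{OLS}$, and contains $-\beta$ as the limit $\lambda\to\infty$. By (A.3), with probability at least $1/2$, (F3) holds and $\|h_{OLS}\|\le\theta r$. These two points give (i), and (A.2) with (F1) gives (ii). Thus $\|h^*\|>\theta r$ with probability at least $c$.

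From now on, $0\le\gamma<1$.

**Step 3: a criterion with $2^k$ global minimizers.** Let $\lambda_0=1/(1-\gamma)$, $\mu=(1+\lambda_0)/2$ and
$$\omega(y)=y^2-2\mu y+\lambda_0|y|^\gamma .$$
On $y>0$, the function $\omega(y)/y$ is strictly convex, with minimum $0$ at $y=1$. So $\omega\ge0$, and its only zeros are $0$ and $1$. Moreover $\omega''(1)>0$, $\omega\sim\lambda_0|y|^\gamma$ at $0$, and $\omega\sim y^2$ at infinity. If $i\in\{0,1\}$ is nearest to $y$, it follows that
$$(y-i)^2+(|y|^\gamma-i)^2\le C\omega(y).\tag{A.5}$$

Choose $a_1,\dots,a_k\in[1.1,1.2]$ as follows. If $\gamma=0$, take $a_j=1.1$. If $\gamma>0$, take $a_j^\gamma=1.1^\gamma(1+\nu2^{-j})$ for a small constant $\nu\in(0,1/2)$. Let $\rho_j=a_j^{\gamma-2}\in[0.69,0.91]$. For $v\in\mathbb R^{2k}$ define
$$Q_0(v)=\sum_{j=1}^k\Big\{\rho_j\big[(v_j-\mu a_j)^2+(v_{k+j}-\mu a_j)^2\big]+(1-\rho_j)(v_j-v_{k+j})^2\Big\}.$$
The matrix of $Q_0$ has unit diagonal and eigenvalues $\rho_j$ and $2-\rho_j$. The function $\Omega=Q_0+\lambda_0P-Q_0(0)$ equals
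$$\Omega(v)=\sum_{j=1}^k\Big\{a_j^\gamma\big[\omega(v_j/a_j)+\omega(v_{k+j}/a_j)\big]+(1-\rho_j)(v_j-v_{k+j})^2\Big\}.$$
It vanishes exactly at the points $v(s)$, $s\in\{0,1\}^k$, with $v_j=v_{k+j}=a_js_j$. Write $P_s=P(v(s))=2\sum_ja_j^\gamma s_j$.

Given $v$, round each $v_j/a_j$, $j\le k$, to the nearest $s_j'\in\{0,1\}$. If $v_{k+j}/a_j$ rounds differently, the $j$th summand of $\Omega$ is at least $c$. So (A.5) and the Cauchy–Schwarz inequality give
$$\|v-v(s')\|+k^{-1/2}|P(v)-P_{s'}|\le C\sqrt{\Omega(v)}.\tag{A.6}$$

**Step 4: ordering the minimizers.** We choose a set $S\subset\{0,1\}^k$, a quadratic $\chi$ and numbers $d,L$. On $\{0,1\}^k$, the quadratic is nonnegative, integer-valued and vanishes exactly on $S$.

- For $\gamma>0$, take $S=\{0,1\}^k$, $\chi=0$, $d=\max\{\log2,k/5\}$ and $L=C4^k$. The values $P_s$ differ pairwise by at least $\nu2^{-k}$.
- For $\gamma=0$, take $k=3l$ with $l\ge2$ a power of two, $d=\log l$ and $L=Ck$. Let $\mathbf c_i\in\{0,1\}^{2l}$ be the $i$th row of the $0/1$ Sylvester–Hadamard matrix of order $l$, followed by $i-1$ ones and then zeros. These vectors have distinct weights. Put $S=\{(e_i,\mathbf c_i):i\le l\}$ and
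$$\chi(s^1,s^2)=\Big(\sum_is_i^1-1\Big)^2+\Big\|s^2-\sum_is_i^1\mathbf c_i\Big\|^2 .$$

In both cases, $S$ contains at least $e^d$ points at mutual Hamming distances at least $k/6$. For $\gamma>0$ this follows from the Gilbert–Varshamov bound. The constant in $L$ is taken large, so that
$$(P_{s'}-P_s)^2+\chi(s')\ge1/L\qquad\text{for }s\in S,\ s'\in\{0,1\}^k\setminus\{s\}.\tag{A.7}$$

Using $s_j^2=s_j$, write $P_s^2+\chi(s)$ as a multilinear polynomial in $s$, and substitute $s_j=v_j/a_j$. The result $\pi(v)$ is a quadratic polynomial with no square terms and with coefficients bounded by $L$. With $\zeta=L^{-10}$, define $\Sigma_1$ and $\beta_1$ by
$$Q(v)=Q_0(v)+\zeta\pi(v)=(v-\beta_1)^T\Sigma_1(v-\beta_1)+\text{const}.$$
Then $\Sigma_1$ has unit diagonal and eigenvalues in $[1/2,2]$. The entries of $\beta_1$ lie in $[1,2\mu]$.

**Step 5: the model.** Take the largest permitted $k$ with $2k\le p$, $d\le m$ and $L^{50}\le n/m$. It exists because $p\ge12$ and $c_0$ is small. By (A.4),
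$$d\ge c\min\{D_\gamma,m\}.\tag{A.8}$$

Let $C_1\ge2$ be a large constant, fixed before the constant in $L$. Put $A=3C_1$, $r=c_A\sqrt{d/m}$ and $\tau=r/(C_1\sqrt k)$. The model is
$$\Sigma=\mathrm{diag}(\Sigma_1,I_{p-2k}),\qquad\beta=(\tau\beta_1,M,\dots,M).$$
Below, $o(1)$ refers to $M\to\infty$ with the training regressors and noise held fixed.

Write $b=(\tau v,M\mathbf 1+z)$ and $X_t=(X_1,X_2)$. Let $\Pi$ project onto the orthogonal complement of the columns of $X_2$; it has rank $n'\ge n/2$. Put $\hat z(v)=X_2^+(u-\tau X_1(v-\beta_1))$, where $X_2^+$ is the pseudoinverse. Then
$$n\,\mathrm{eTE}=\|\Pi(u-\tau X_1(v-\beta_1))\|^2+\|X_2(z-\hat z(v))\|^2 .$$
The first term, divided by $n'\tau^2$, equals $Q(v)+E(v)+\text{const}$ for a random quadratic polynomial $E$ with $E(0)=0$.

The projection $\Pi$ is independent of $(X_1,u)$. Second moment bounds for $X_1^T\Pi X_1/n'-\Sigma_1$, for $X_1^T\Pi u/n'$ and for $X_2^+u$, together with (F3), show that with probability at least $3/4$:

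- the coefficients of $E$ are at most $Ck^2/(\tau\sqrt n)\le Ck^{5/2}\sqrt{m/n}\le\zeta^2$ in modulus;
- $\|\hat z(v)\|\le C\sqrt{p/n}+C\tau\|v-\beta_1\|$ for all $v$.

Work on this event. The large coefficients are almost unpenalized, because $\big||M+z_j|^\gamma-M^\gamma\big|\le M^{\gamma-1}|z_j|$. Hence, for bounded $\lambda$, minimizing over $z$ contributes only a constant and a term $o(1)(1+\|v\|)$ to the criterion. The minimizing $z$ is $\hat z(v)+o(1)$, uniformly over bounded $v$ and $\lambda$.

**Step 6: the path visits every point of $S$.** Fix $s\in S$, and choose $\lambda>0$ with $\lambda n\tau^{\gamma-2}/n'=\lambda_0-2\zeta P_s$. After rescaling and minimizing over $z$, the criterion is, up to a constant,
$$\Omega(v)+\zeta\big[\pi(v)-2P_sP(v)\big]+E(v)+o(1)(1+\|v\|).$$
At $v(s')$, the bracket equals $(P_{s'}-P_s)^2+\chi(s')-P_s^2$.

Let $v$ be a global minimizer, let $s'$ be as in (A.6), and put $t=\sqrt{\Omega(v)}$. By (A.6), the bracket changes by at most $L^4(t+t^2)$ between $v(s')$ and $v$. For large $M$, the last two terms change by at most $\zeta^2L^4(1+t^2)$ between $v(s)$ and $v$. Comparing $v$ with $v(s)$ and using (A.7),
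$$t^2+L^{-11}\mathbf 1\{s'\ne s\}\le L^{-6}(t+t^2)+L^{-16}(1+t^2)\le\tfrac12t^2+2L^{-12}.$$
Hence $s'=s$ and $\|v-v(s)\|\le CL^{-6}$.

The corresponding path point has $\|h\|\le C\tau\sqrt k+C\sqrt{p/n}$, with $C$ independent of $C_1$. By the choice of $C_1$, (A.3) and (A.8), this is at most $r$. Two elements of $S$ at Hamming distance at least $k/6$ give path points at distance at least $\tau\sqrt k/3=r/A$. This is condition (i) of Lemma A4.

**Step 7: the path is thin near $\beta$.** Consider any $b_\lambda$ with $\|h\|\le2\theta r$. Since $\theta\le1/(64A)$, it has $\|z\|\le1$ and $\|v-\beta_1\|\le\sqrt k/10$.

If $\gamma=0$ and $M>1$, its last $p-2k$ coefficients are nonzero. Its penalty then takes one of $2k+1$ values. So $T(\theta r)$ has at most $2k+2$ points, and
$$w(T(\theta r))\le\theta r\sqrt{2\log(4k+4)}\le4\theta r\sqrt d .$$

If $\gamma>0$, then $\|v\|\ge1$, and so $P(v)\ge1$. Comparing with the point that has $v=0$ and the same $z$ bounds $\lambda$ independently of $M$. Thus $z=\hat z(v)+o(1)$ uniformly. The set $T(\theta r)$ therefore lies within $o(1)$ of a subspace of dimension at most $2k+1$, and for large $M$,
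$$w(T(\theta r))\le\theta r\sqrt{2k+1}+o(1)\le4\theta r\sqrt d .$$

So conditions (i) and (ii) hold for all large $M$. Fix a nonrandom $M$ for which they hold with probability at least $1/2$. Lemma A4 gives $\|h^*\|^2>\theta^2c_A^2\,d/m$ with probability at least $c_A/2$, and (A.8) completes the proof. ∎

*Proof.* **Corollaries 1 and 2.** By Theorems 2 and 3, uniform consistency is equivalent to $p/n+D_\gamma/m\to0$. The stated form follows from $\log n-\log m\le\log(epn/m)\le1+2\log n$.

When $p/n\to0$, the OLS rate is likewise equivalent to $D_\gamma\,n/m\lesssim p$. For $\gamma<1$ we always have $D_\gamma\ge\log p$, and $D_\gamma\lesssim\log p$ when $n/m\lesssim p$. ∎

### A.4 The case of arbitrary $p$

In this subsection, $T$ is $\mathcal B_\kappa$ in the coordinates $h$.

*Proof.* **Theorem 4.** For $j\ge0$, let $h_j$ minimize $P$ over $\{\|h\|\le2^jn\}$. This point is nonrandom and exists by A2. By efficiency, every $h_\lambda$, $\lambda>0$, in this ball has training error at most that of $h_j$.

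Put $R_j^2=16\cdot8^jn^2/\eta$. By Markov's inequality, outside probability $\eta/4$, the training error of $h_j$ is at most $R_j^2\sigma^2$ for all $j$.

Cover $[\kappa,R_j^2]$ by at most $CR_j\log(e/\kappa)$ intervals $[t,2t]$, and apply Theorem 1 to each with $R=R_j$ and $\epsilon=2^{-k}$. Use Markov's inequality with failure probabilities $\eta2^{-j-k}/16$. Outside total probability $\eta/2$, for all $j,k\ge0$,
$$\mathcal N(T(2^jn),2^{-k})\le C\eta^{-1}2^{j+k}\,n\log(e/\kappa)R_j^7\,8^k\le e^{CD}2^{12(j+k)}.$$
So Lemma A3 applies with $r_0=n$ and $CD$ in place of $D$. Its conclusions fail with probability at most $\eta/2$.

Let $h,h'$ correspond to $b,b'$. Part (b) gives $\|h\|\le Cn$. Put $\delta=C\sqrt{D/m}\le1/2$, $x=\|h\|$ and $y=\|\tilde Zh\|/\sqrt m$, and define $x',y'$ likewise for $h'$.

The right side of (a) is at most $\delta(x+\delta)$. This is immediate for $x\ge1/m$, and follows by monotonicity for smaller $x$. Thus $|y-x|\le\delta(x+\delta)$, which gives $x\le2y+\delta$ and $|\Delta(h)-y^2|\le4\delta(y+\delta)$. The same bounds hold for $h'$. Consequently
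$$(y-2\delta)^2-8\delta^2\le\Delta(h)\le\Delta(h')\le(y'+2\delta)^2 .$$
So $y\le y'+7\delta$, and therefore $x\le(1+4\delta)x'+16\delta$. ∎

*Proof.* **Theorem 5.** Let $N=n\log(1/\kappa)/20$ and $d=\min\{m,\log N\}$. Take $r$ from Lemma A4 with $A=1$. Define $P(0)=1$, $P(re_j)=M^j$ for $1\le j\le p$, and $P=\infty$ elsewhere.

The residual sums of squares of the candidates are $L_0=\|\xi\|^2$ and $L_j=\|\xi-rZ_j\|^2$, where $Z_j$ is the $j$th column of $Z$. Given $\xi$, the $L_j$, $j\ge1$, are i.i.d. with a continuous distribution function $F$. In an infinite such sequence, the number of lower records with values in $[\kappa n,L_0)$ is Poisson with mean $\log(F(L_0)/F(\kappa n))$ (Resnick, 1987, Section 4.1).

Suppose $\|\xi\|^2\ge n/2$. The ball of radius $\|\xi\|$ about $0$ contains the ball of radius $\|\xi\|/4$ about $3\xi/4$, whose points are within $\|\xi\|/2$ of $\xi$. All points of the ball of radius $\sqrt{\kappa n}$ about $0$ are farther than this from $\xi$. The $N(\xi,r^2I)$ density decreases with the distance from $\xi$, so comparing volumes gives
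$$\log\frac{F(L_0)}{F(\kappa n)}\ge\frac n2\log\frac1{32\kappa}\ge2N .$$
For $n\ge C$ and sufficiently large $p>n$, at least $N$ such records therefore occur among $j\le p$, with probability at least $3/4$.

At $\lambda=M^{-j-1/2}$, as $M\to\infty$, the criterion of candidate $i$ tends to $L_i/n$ if $i\le j$, and to infinity otherwise. Each record, and the point $0$, is thus the unique minimizer for some $\lambda$ once $M$ is large. Fix $M$ so that, with probability at least $1/2$, $T$ contains $0$ and at least $N$ of the points $re_j$.

On this event, condition (i) of Lemma A4 holds, and (ii) holds because $T(\theta r)=\{0\}$. So, with probability at least $c$, some point of $\mathcal B_\kappa$ has smaller test error than $0$. Every nonzero point of $\mathcal B$ has squared error $r^2=c_A^2\,d/m$, which proves the theorem.

The count of records is valid for any $r>0$. Taking $r=1$ and $\kappa=1/100$ shows that the factor $n$ in Theorem 1 is attained. ∎
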